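# Lossless Column Selection for Low-Rank Matrix Completion: Tight Bounds under Arbitrary Observation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Columns Selected Matrix Completion (CSMC) completes a few columns of a wide matrix and recovers the rest by least squares. Its analysis assumes uniformly sampled entries. We determine how many columns are needed for noiseless data with an arbitrary observation pattern. Call a selection *lossless* if every completion of it with rank at most $r$ extends to the whole matrix without leaving its column space. For a matrix with $n$ rows and rank $r\le n/2$, we show that $r\binom nr$ columns always suffice, and that this number is exact. For fixed $r$, they can be found in polynomial time.

For $2\le r=o(n^{1/4})$, as many as $(1-o(1))\,r\binom nr$ columns can be necessary even when the completion is unique and its incoherence parameter and condition number are $1+o(1)$. For fixed $r\ge2$, no deterministic polynomial-time selection rule lowers the exponent $r$, whichever rank-$r$ solver it uses, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

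## 1 Introduction

Rating tables and sensor logs often have few rows, very many columns, and mostly missing entries. If such a matrix has low rank, it is natural to learn its column space from a small submatrix and then treat each remaining column separately.

The CSMC method of Krajewska and Niewiadomska-Szynkiewicz [1] follows this plan. Let $M\in\mathbb R^{n\times N}$ have rank $r$, and let $\mathcal R_\Omega$ keep the entries in the observed set $\Omega$. Stage I selects $d$ columns and completes them to a matrix $\hat C$. Stage II returns $\hat M=\hat C\hat Z$, where

$$\hat Z\in\arg\min_Z\|\mathcal R_\Omega(M-\hat CZ)\|_F^2. \tag{1}$$

Theorem 3.2 of [1] gives exact recovery with $d=O(r\ln r)$ random columns. It assumes that $M$ is incoherent, that $\Omega$ is uniform and large enough, and that Stage I succeeds.

Real observation patterns are rarely uniform. One may hope to extend the guarantee to any pattern that determines $M$ by choosing the columns more carefully. A column space has only $r(n-r)$ degrees of freedom, which suggests that about $rn$ well-chosen columns should be enough.

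This paper shows that the correct number is $r\binom nr$ for $r\le n/2$. A bound independent of $N$ therefore exists, but it has order $n^r$ for fixed $r$. For fixed $r\ge2$, uniqueness, incoherence and good conditioning together do not improve even its leading constant.

### 1.1 Notation and abbreviations

| Notation | Description |
|---|---|
| $S_j,\ o_j$ | observed rows of column $j$, and the values observed there |
| $A_S$ | rows of $A$ indexed by $S$ |
| $r$-completion | real matrix of rank at most $r$ that agrees with the observations |
| $P_U$ | orthogonal projection onto $U$ |
| $\mu(U)$ | $\frac{n}{\dim U}\max_i\lVert P_Ue_i\rVert_2^2$, for $U\subseteq\mathbb R^n$ |
| $\mu_0(M)$ | the larger value of $\mu$ on the row and column spaces of $M$ |
| $\kappa(M)$ | ratio of the extreme nonzero singular values |

A subspace *fits* column $j$ if it contains a vector equal to $o_j$ on $S_j$. A matrix fits a column if its column space does. Implied constants are absolute unless $r$ is declared fixed.

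### 1.2 Outline of the paper

Section 2 places the results in the literature. Section 3 gives the selection algorithm and the main theorems. Section 4 treats the nuclear norm solver through an example. The proofs are in Section 5, and Section 6 concludes.

## 2 Related work and contribution

### 2.1 Low-rank matrix completion

Under uniform sampling, nuclear norm minimization recovers incoherent matrices [2]. It is now known to do so at the optimal order of sample size [3, 4].

Deterministic patterns have been studied mainly for generic matrices. Pimentel-Alarcón, Boston and Nowak [5] consider $r+1$ entries per column. They show that $r(n-r)$ columns witness finite completability, and they give a sufficient condition for uniqueness that uses $(r+1)(n-r)$ columns.

Tsakiris [6] studies completion through Plücker coordinates, which we also use. Kubjas and Metsälampi [7] describe further necessary conditions that arise when $r\times r$ minors vanish. Shitov [8] encodes polynomial systems as completion problems, in the tradition of von Staudt and Mnëv. Our Lemma 5.1 is an encoding of this kind, designed to use few extra rows.

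### 2.2 Column Subset Selection

The methods of [9, 10] assume that some columns are fully observed. The methods of [1, 11] complete random column submatrices under uniform sampling.

For an arbitrary pattern, each column is a constraint on an unknown subspace, so selection becomes constraint sparsification. Lovász's theorem on pairs of subspaces [12] gives the bound $\binom nr$ when every constraint is the vanishing of a determinant. Jansen and Pieterse [13] use the same linear dependence principle to sparsify polynomial constraints. Fitting a column is not a closed condition, however, and for $r\ge 2$ the bound $\binom nr$ is false here.

Our count also uses Lubell's random chain argument [14]. The construction for Theorem 3.3 is analogous to large minimal unsatisfiable formulas [15]. The computational bound rests on a theorem of Dell and van Melkebeek [16].

### 2.3 Our contributions

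1. We find the exact worst-case size of a smallest lossless selection for $r\le n/2$, and give an algorithm that attains it (Theorem 3.1). A Helly-type theorem for completion follows.
2. We match this bound asymptotically, for $2\le r=o(n^{1/4})$, with uniquely completable matrices of nearly optimal incoherence and conditioning (Theorem 3.2).
3. We give examples with bounded integer observations for ranks from $2$ up to a constant fraction of $n$. They can require exponentially many columns (Theorem 3.3).
4. We prove a conditional lower bound for efficient deterministic selection with an arbitrary rank-$r$ solver (Theorem 3.4).

## 3 Lossless column selection

### 3.1 Method overview

**Definition 3.1.** A set $I$ of columns is *lossless* if every subspace of dimension at most $r$ that fits the columns in $I$ fits all columns. A column is *indispensable* if some such subspace fits every column except that one.

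This is exactly what Stage II needs. The residual in (1) vanishes if and only if $\hat C$ fits all columns. Moreover, any subspace that fits $I$ contains the columns of some completion of $I$. Hence $I$ is lossless if and only if the residual vanishes for every $r$-completion $\hat C$ of the selected columns.

If $M$ is the unique $r$-completion, this means that CSMC returns $M$ for every such $\hat C$. Every lossless set contains all indispensable columns.

For $T=\{t_0<\dots<t_r\}\subseteq S_j$, define a vector indexed by the $r$-subsets of $[n]$:

$$\ell_{j,T}=\sum_{s=0}^r(-1)^s\,o_j(t_s)\,e_{T\setminus\{t_s\}}.$$

If $p(A)$ is the vector of $r\times r$ minors of $A\in\mathbb R^{n\times r}$, Laplace expansion gives

$$\langle \ell_{j,T},p(A)\rangle=\det\big[\,o_j|_T,\ A_T\,\big]. \tag{2}$$

**Algorithm 1.** Start with $I=[N]$. For $j=1,\dots,N$, remove $j$ from $I$ if both tests pass:

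- **(a)** For every nonempty $T\subseteq S_j$ with $|T|\le r$, the vector $o_j|_T$ lies in the span of the vectors $o_i|_T$ with $i\in I\setminus\{j\}$ and $T\subseteq S_i$.
- **(b)** Every vector $\ell_{j,T}$ lies in the span of the vectors $\ell_{i,T'}$ with $i\in I\setminus\{j\}$.

Return $I$.

The algorithm only computes ranks and never solves a completion problem. For fixed $r$ and rational data, it runs in polynomial time.

### 3.2 Theoretical results

**Theorem 3.1.** *Let $1\le r\le n/2$. If a partial matrix with $n$ rows has an $r$-completion, Algorithm 1 returns a lossless set of at most $r\binom nr$ columns. For every such $n$ and $r$, some partial matrix with an $r$-completion has $r\binom nr$ indispensable columns.*

The extremal example in Theorem 3.1 has many completions. Our main construction shows that this is not the source of the difficulty.

**Theorem 3.2.** *There is an absolute constant $C_1$ with the following property. Let $r\ge2$ and $\delta:=C_1r^2/\sqrt n\le\frac12$. There are a rank-$r$ matrix $M$ with $n$ rows, a pattern with at most $r+1$ entries per column, and a set $J$ of columns such that:*

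1. *$M$ is the unique $r$-completion, $\mu_0(M)\le1+\delta$ and $\kappa(M)\le1+\delta$.*
2. *Every column in $J$ is indispensable, $|J|\ge(1-\delta)\,r\binom nr$, and at most $C_1rn$ columns lie outside $J$.*
3. *For each $j\in J$, some $r$-dimensional subspace $U_j$ fits all other columns and satisfies*
$$\mu(U_j)\le1+\delta,\qquad \|P_{U_j}M\|_F^2\le\delta\|M\|_F^2.$$

If the selection omits even one column $j\in J$, Stage I has a valid answer with columns in $U_j$. With that answer, the output has relative error at least $\sqrt{1-\delta}$.

**Corollary 3.1.** *For $1\le r\le n/2$, a partial matrix with $n$ rows has an $r$-completion if and only if every set of at most $r\binom nr+1$ columns has one. For $2\le r=o(n^{1/4})$, this number is optimal up to a factor $1+o(1)$.*

The next theorem covers larger ranks and uses a fixed set of observed values.

**Theorem 3.3.** *There is an absolute constant $C_2$ such that, for $2\le r\le n/C_2$, some partial matrix with $n$ rows has at least $(n/(C_2r))^r$ indispensable columns and a unique $r$-completion $M$, with $\mu_0(M)\le C_2$. Each column has at most $r+1$ observed entries, all integers in $[-C_2,C_2]$.*

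Since $r\binom nr\le(2en/r)^r$, the worst case is $(\Theta(n/r))^r$ throughout this range. For $r=\lfloor n/(2C_2)\rfloor$, it is $2^{\Theta(n)}$.

A particular solver might find the right completion from a selection that is not lossless. This does not improve the exponent when the selection must be efficient.

**Theorem 3.4.** *Fix $r\ge2$ and $0<\varepsilon<1$. Suppose a deterministic polynomial-time rule selects $O(n^{r-\varepsilon})$ columns of any integer partial matrix with $n$ rows. Let Stage I be any function, computable or not, that maps the selected partial columns to a matrix $\hat C$ of rank at most $r$. If the resulting method returns an $r$-completion whenever one exists, then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

#### 3.2.1 Discussion

**Role of uniform sampling.** Our patterns are designed, so the lower bounds do not contradict [1]. The matrix in Theorem 3.2 meets the incoherence and conditioning assumptions made there, and Stage II recovers it from its column space. The obstruction lies entirely in Stage I.

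**Columns with only $r$ entries.** In the generic theory, such columns carry no information about the column space [5]. In Theorem 3.2, every column in $J$ is of this kind. They exclude subspaces with one vanishing minor, and they account for the factor $r$.

**Precision.** All statements concern exact data. Theorem 3.2 uses real entries, some of them very small. Theorem 3.3 shows that the growth rate does not depend on this.

## 4 An example for the nuclear norm solver

The CSNN algorithm of [1] performs Stage I by nuclear norm minimization. One may ask whether success of this solver on the whole matrix implies success on some set of columns whose size is bounded in terms of $n$ and $r$. It does not.

**Settings.** Let $k\ge1$, $N=2k+1$, $a=k/N$, $b=1-a$ and $\eta=1/(4N^2)$. Put

$$u=\Big(\eta,\ \sqrt{(1-\eta^2)a},\ \sqrt{(1-\eta^2)b}\Big)^T,\qquad M=u\mathbf 1^T\in\mathbb R^{3\times N}.$$

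Observe rows $1,2$ in the first $k$ columns and rows $1,3$ in the others. Then $\mu_0(M)\le2$, and one column of each kind forms a lossless set for $r=1$.

**Proposition 4.1.** *$M$ is the unique completion of minimum nuclear norm. No nonempty proper column submatrix of $M$ has minimum nuclear norm among the completions of its own observations.*

## 5 Proofs and supporting theorems

We first prove Theorem 3.1. We then give an encoding lemma and apply it to Theorems 3.2–3.4.

### 5.1 Proof of Theorem 3.1

**The output is lossless.** Suppose $j$ passes both tests, and $A\in\mathbb R^{n\times r}$ fits $I\setminus\{j\}$ but not $j$. Choose a minimal $T\subseteq S_j$ for which $A_Tz=o_j|_T$ has no solution. The rows of $[\,o_j|_T,\ A_T\,]$ are independent, since a dependent equation could be deleted. Thus $|T|\le r+1$.

If $|T|\le r$, test (a) puts $o_j|_T$ in the column space of $A_T$, a contradiction. If $|T|=r+1$, the determinant (2) is nonzero. It vanishes for every $\ell_{i,T'}$ with $i\in I\setminus\{j\}$, contradicting (b). Each removal therefore preserves the family of fitting subspaces.

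**A set of rows for each column.** Let $I$ be the output, and fix an $r$-completion with columns $m_j$. A failed test remains failed when $I$ shrinks, so every $j\in I$ fails a test for the final set $I$.

Call $j$ *short* if it fails (a), and let $R_j$ be a set on which it fails. There is then $\lambda_j\in\mathbb R^n$, supported on $R_j$, with

$$\langle\lambda_j,m_j\rangle\ne0,\qquad \langle\lambda_j,m_i\rangle=0\quad\text{if } i\in I\setminus\{j\},\ R_j\subseteq S_i. \tag{3}$$

Call the other columns of $I$ *long*. Each has a vector $\ell_{j,T_j}$ outside the span in (b), so these vectors are independent. The matrix having them as rows contains a nonsingular square submatrix that uses all its rows.

A nonzero term of that determinant assigns to the long columns *distinct* $r$-sets $R_j$ at which $\ell_{j,T_j}$ is nonzero. In particular, $R_j\subseteq S_j$ and $m_j\ne0$.

**Counting along a chain.** Order the rows uniformly at random. Let $I'$ consist of the $j\in I$ for which $R_j$ is an initial segment. These sets are nested, and $I'$ contains at most one long column. List $I'$ by nondecreasing $|R_j|$, with the long column last.

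If $j$ precedes $i$, then $j$ is short and $R_j\subseteq R_i\subseteq S_i$. By (3), $m_j$ is outside the span of the later vectors. The last vector is nonzero. Hence the vectors $m_j$, $j\in I'$, are independent, and $|I'|\le r$. Taking expectations and using $|R_j|\le r\le n/2$,

$$r\ \ge\ \sum_{j\in I}\binom n{|R_j|}^{-1}\ \ge\ |I|\binom nr^{-1}.$$

**Tightness.** For each $r$-set $S$, create $r$ columns observed on $S$. Their values form the basis of $\mathbb R^S$ dual to $\{\mathbf 1+e_t:t\in S\}$. A generic $n\times r$ matrix fits all $r\binom nr$ columns.

Fix $S$ and $t\in S$, and let $\lambda=\mathbf 1+e_t$. Choose the rows of $A$ other than $t$ generically, and define row $t$ by $\lambda^TA_S=0$. The column space of $A_S$ is $\lambda^\perp$, so $A$ fits every column on $S$ except the one dual to $\lambda$.

For any other $r$-set $R$, the rows of $A_R$ can take arbitrary values. This is clear if $t\notin R$. If $t\in R$, row $t$ depends on a free row in $S\setminus R$ with a nonzero coefficient. Thus $\det A_R\ne0$ generically, and $A$ fits all columns on $R$. Every column is therefore indispensable. ∎

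### 5.2 Encoding polynomial equations

A *circuit* is a list of gates. Each gate is an input, a real constant, or the sum or product of two earlier gates. Some gates are marked, and a *solution* is an input $v$ at which all marked gates vanish.

Fix $r\ge2$ and a finite set $\mathcal V$ of solutions. We allow two kinds of *output rows* in $\mathbb R^r$:

1. Rows whose entries are constants, or constant multiples of gates that vanish nowhere on $\mathcal V$.
2. Rows $e_l+\gamma e_k$, where $k\ne l$ and $\gamma$ is any gate.

**Lemma 5.1.** *Consider a circuit with $s$ gates and a list of output rows, $m$ of them of the second kind. There is a partial matrix with these rows and $O(r+s+m)$ further rows. It has $O(r)$ columns per row and at most $r+1$ observed entries per column. There are also matrices $A(v)$ with $r$ columns, determined by $v$ and having the prescribed output rows, such that:*

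1. *Every subspace of dimension at most $r$ that fits all columns is the column space of $A(v)$ for a solution $v$.*
2. *For $v\in\mathcal V$, the matrix $A(v)$ fits every column and has rank $r$ on that column's observed rows.*

**Proof.** We first reduce the circuit to equations of the forms $x=c$ and $w=xy+c$, where $c$ is constant and all variables are nonzero on $\mathcal V$.

A variable fixed to $1$ lets us express equality and addition of constants. A sum $w=x+y$ of positive variables is expressed by

$$x=ty,\qquad t'=t\cdot1+1,\qquad w=t'y.$$

Choose $B$ larger than the absolute value of every gate on $\mathcal V$. Represent each gate $\gamma$ by $\bar\gamma=\gamma+B$. The gates $\gamma=\alpha+\beta$ and $\gamma=\alpha\beta$ become, respectively,

$$\bar\gamma+B=\bar\alpha+\bar\beta,\qquad \bar\gamma+B(\bar\alpha+\bar\beta)=\bar\alpha\bar\beta+B^2+B.$$

On $\mathcal V$, these involve only sums and products of positive numbers. Constant gates and marked gates give equations $x=c$. For each gate used in a row of the first kind, add the variable $\gamma=\bar\gamma-B$.

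This yields $O(s)$ variables and equations. Whenever they hold and the divisors $y$ above are nonzero, the input is a solution and determines all variables.

Next, create $r$ *anchor rows*, and $r$ columns observed only there, with values forming the identity matrix. A fitting subspace of dimension at most $r$ has a unique basis matrix $A$ equal to the identity on the anchors. Write $a_i$ for its rows.

Fitting a column means solving $\langle a_i,z\rangle=o_j(i)$ for $i\in S_j$. Observing anchor $k$ prescribes $z_k$. We use three types of columns.

| Type | Observations on the anchors | Other observations | Condition imposed |
|---|---|---|---|
| F | $z=y$, for a fixed vector $y$ | $c$ in row $i$ | $\langle a_i,y\rangle=c$ |
| L | $z_h=0$ for $h\ne k$ | $c$ in row $i$; $1$ in row $i'$ | $a_{i'k}\ne0$ and $a_{ik}=c\,a_{i'k}$ |
| P | $z_k=1$; $z_h=0$ for $h\ne k,l$ | $0$ in row $i$; $c$ in row $i'$ | $a_{i'k}=a_{ik}a_{i'l}+c$, given $a_{il}=1$ |

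Each condition follows by eliminating the free coordinate of $z$, if there is one. When the condition holds, $z$ is unique, so the observed rows have rank $r$.

Give each variable $x$ a row, and use type F to force it to have the form $x(1,\dots,1)$. Type F also imposes $x=c$ and fixes constant entries. Type L copies a constant multiple of a variable into any entry of another row, and forces that variable to be nonzero.

For each equation $w=xy+c$, build the rows $(x,1,0,\dots,0)$ and $(w,y,0,\dots,0)$ in this way. Join them by a column of type P with $(k,l)=(1,2)$.

Output rows of the first kind need only types F and L. For a row $e_l+\gamma e_k$, fix its entries other than entry $k$. Then build a helper row $e_l+\bar\gamma e_k$, and apply type P with the helper as row $i$ and $c=-B$.

A fitting matrix satisfies the reduced system with nonzero divisors, which proves the first claim. For $v\in\mathcal V$, all variables are nonzero and all conditions in the table hold, which proves the second. ∎

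The construction depends on $\mathcal V$ only through $B$. If $B$ and all constants are integers, the observations are integers and can be computed in polynomial time.

### 5.3 Proof of Theorem 3.2

We use the following result.

**Theorem 5.1 (Forster [17]).** *Let $W\in\mathbb R^{m\times r}$, $m\ge r$, have every $r$ rows independent. There are a positive diagonal matrix $D$ and an invertible matrix $G$ such that $DWG$ has orthonormal columns and all squared row norms equal to $r/m$.*

The plan is to encode one correct subspace and many false ones, using few extra rows. Each column in $J$ will be the only column that excludes one of the false subspaces.

**Main rows.** Put $q=\lfloor\sqrt n\rfloor-C_0r$, where $C_0$ is a large absolute integer. Taking $C_1$ large ensures $q\ge\sqrt n/2$ and $\theta:=r^2/q\le1/2$.

Split the *main rows* $1,\dots,q^2$ into $q$ consecutive groups of size $q$. Let $g(i)$ be the group of row $i$. A *transversal* is a set of $r$ main rows from distinct groups. Their number is

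$$K=\binom qr q^r\ge\frac{(q-r)^{2r}}{r!}\ge\big(1-O(r^2/\sqrt n)\big)\binom nr. \tag{4}$$

Let $\xi_i=\pi+i$. Apply Theorem 5.1 to the rows $(1,\xi_i,\dots,\xi_i^{r-1})$, obtaining weights $\omega_i$, a matrix $G$, and $Q=DWG$. After multiplying $G$ by a generic orthogonal matrix, no inverse $Q_S^{-1}$ has a zero entry.

For $X,Y\in\mathbb R^q$, prescribe the main rows

$$a_i=\omega_iY_{g(i)}\big(X_{g(i)},\ \xi_i,\ \dots,\ \xi_i^{r-1}\big). \tag{5}$$

At $X=Y=\mathbf 1$, they form $QG^{-1}$. For a transversal $S$, define

$$\Lambda_S(X)=\sum_{i\in S}L_i^SX_{g(i)},\qquad L_i^S=\prod_{l\in S\setminus\{i\}}\frac{\pi+l}{l-i}.$$

By Lagrange interpolation, $\Lambda_S(X)$ is the constant term of the polynomial of degree below $r$ taking the values $X_{g(i)}$ at $\xi_i$. Hence the rows (5) indexed by $S$ are dependent if $\Lambda_S(X)=0$. When all $Y_g\ne0$, their rank is $r-1$ in that case and $r$ otherwise.

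Distinct transversals give nonproportional forms. Indeed, the coefficients are nonzero and sum to one, so proportional forms are equal and involve the same groups. Suppose $i\in S$ and $i'\in S'$ share a group. Since $\pi$ is transcendental, $L_i^S=L_{i'}^{S'}$ implies $S\setminus\{i\}=S'\setminus\{i'\}$. Applying this to two groups gives $S=S'$.

**The circuit.** Introduce inputs $\alpha_{tg},\beta_{th}$ for $t\in[r]$ and $g,h\in[q]$, and inputs $y_1,\dots,y_{r-1}$. Consider the polynomial conditions

$$\alpha_{tg},\ \beta_{th},\ \sum_t\alpha_{tg}\in\{0,1\},\qquad \sum_g\alpha_{tg}=\sum_h\beta_{th}=1,$$

$$\sum_g\alpha_{tg}X_g=\sum_{k=1}^{r-1}y_k\Big(\pi+\sum_g\alpha_{tg}(g-1)q+\sum_h\beta_{th}h\Big)^k\qquad(t\in[r]).$$

The first line chooses a transversal $S$. The second says that its interpolating polynomial has no constant term. Thus the conditions are solvable for a given $X$ exactly when some $\Lambda_S(X)$ vanishes.

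Add an input $f$. For each equation $E=0$ above, mark $fE$. For every other input $w$, mark $(1-f)(w-w^\circ)$, where $w^\circ=1$ for the coordinates of $X,Y$ and $w^\circ=0$ otherwise. Then:

- There is exactly one solution $v^\circ$ with $f=0$, and it has $X=Y=\mathbf 1$.
- Every solution with $f\ne0$ has $\Lambda_S(X)=0$ for some $S$.
- Every pair $(X,Y)$ with some $\Lambda_S(X)=0$ extends to a solution with $f=1$.

The circuit has $O(rq)$ gates.

**Test columns and false solutions.** For each transversal $S$ and $t\in[r]$, create a column observed on $S$ with values $Q_Se_t$. These $rK$ columns form $J$. A matrix $A$ with $r$ columns fits all test columns on $S$ if and only if $A_S$ is invertible.

Fix $(S,t)$, and let $\lambda^T$ be row $t$ of $Q_S^{-1}$. Choose $X$ with nonzero coordinates such that $\Lambda_S(X)=0$ and $\Lambda_{S'}(X)\ne0$ for all $S'\ne S$. Such points are dense in the hyperplane $\Lambda_S=0$. We may therefore take $X$ arbitrarily close to the vector that is $0$ on groups meeting $S$ and $1$ elsewhere.

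For a small $\tau>0$ and signs $\sigma_g$, put

$$Y_{g(i)}=\frac{\tau L_i^S}{\omega_i\lambda_i}\quad(i\in S),\qquad Y_g=\sigma_g\quad\text{for the other groups}.$$

Then $\sum_{i\in S}\lambda_ia_i=\tau(\Lambda_S(X),0,\dots,0)=0$. The column space of the block indexed by $S$ is therefore $\lambda^\perp$. It contains $Q_Se_{t'}$ exactly when $t'\ne t$. All other transversal blocks are invertible.

Extend $(X,Y)$ to a solution $v_{S,t}$. Its main rows fit every test column except $(S,t)$.

**Choice of signs.** Let $H_g$ be the Gram matrix of the rows of $Q$ in group $g$, viewed as an $r\times r$ matrix. It is positive semidefinite with trace $r/q$.

As $X$ approaches the vector above and $\tau\to0$, the main block multiplied by $G$ tends to a matrix $Q'$. This matrix is zero on groups meeting $S$, and agrees with $\sigma_gQ$ on every other group $g$. Thus

$$Q'^TQ'\succeq(1-\theta)I,\qquad Q'^TQ=\sum_{g\text{ not meeting }S}\sigma_gH_g.$$

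For independent random signs, the last sum has expected squared Frobenius norm at most $q(r/q)^2=\theta$. Fix signs attaining this bound. The column space $U'$ of $Q'$ then satisfies

$$\|P_{U'}Q\|_2^2\le\frac{\theta}{1-\theta},\qquad \max_i\|P_{U'}e_i\|_2^2\le\frac{r}{q^2(1-\theta)}. \tag{6}$$

Choose $X$ and $\tau$ so that the actual main block satisfies (6) within a factor $1+\theta$.

**Uniqueness.** Apply Lemma 5.1 with the output rows (5) and $\mathcal V=\{v^\circ\}\cup\{v_{S,t}\}$. These rows are of the first kind. The construction uses $q^2+O(rq)$ rows, which is at most $n$ when $C_0$ is large. Add zero output rows to reach $n$, and append the test columns. There are $O(rn)$ other columns.

A subspace of dimension at most $r$ fitting all columns comes from a solution. The test columns force $f=0$, so it is the column space of $A(v^\circ)$. This matrix fits every column and has rank $r$ on its observed rows. Hence the $r$-completion $M$ is unique.

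Each $A(v_{S,t})$ fits all columns but $(S,t)$. Together with (4), this proves claim 2.

**Incoherence and conditioning.** Multiply all non-main rows and all non-test columns by $\eta>0$. This preserves uniqueness and indispensability.

As $\eta\to0$, the matrix $M$ tends to $K$ copies of $Q$ placed side by side and padded with zeros. Its rank stays $r$, so its singular subspaces converge. The limit has condition number $1$, and its two incoherence parameters are

$$\frac n{q^2}=1+O(r/\sqrt n),\qquad \frac N{rK}=1+O(1/n).$$

The finitely many false subspaces converge to the column spaces of their main blocks. For small $\eta$ and large $C_1$, these estimates and (6) give claims 1 and 3. ∎

**Proof of Corollary 3.1.** Let $I$ be a minimal set of columns with no $r$-completion, and fix $j\in I$. By Theorem 3.1, the submatrix $I\setminus\{j\}$ has a lossless subset $I_0$ of size at most $r\binom nr$. Then $I_0\cup\{j\}$ has no $r$-completion, so it equals $I$.

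For sharpness, also mark $1-f$ in the preceding circuit, and remove $v^\circ$ from $\mathcal V$. No $r$-completion remains, but deleting any one of the $rK$ test columns restores one. ∎

### 5.4 Proofs of Theorems 3.3 and 3.4

Both proofs use *product columns*. Consider output rows

$$e_{k+1}-x_ke_k\qquad(k\in[r]),\qquad\text{where } e_{r+1}:=e_1.$$

Observe the values $0,\dots,0,1$ on these rows, and the value $1$ on the first anchor. The fitting equations are

$$z_1=1,\qquad z_{k+1}=x_kz_k\ \ (k<r),\qquad x_rz_r=0.$$

They are solvable exactly when $x_1\cdots x_r=0$, and the solution is then unique.

**Proof of Theorem 3.3.** Take inputs $f$ and $x_{ki}$, for $k\in[r]$ and $i\in[h]$. Mark

$$\sum_ix_{ki}-f\qquad\text{and}\qquad x_{ki}(1-f).$$

Let $\mathcal V$ consist of the zero input and the $h^r$ Boolean solutions with $f=1$. Each of the latter selects one index $i_k$ for every $k$. All gates take values in $\{0,\pm1\}$ on $\mathcal V$, so we may use $B=2$.

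Apply Lemma 5.1 with output rows $e_{k+1}-x_{ki}e_k$. Add a product column for each tuple $(i_1,\dots,i_r)\in[h]^r$.

If a solution has $f\ne0$, then for every $k$ some $x_{ki}$ is nonzero, and a product column is violated. If $f=0$, all inputs vanish. Thus the $r$-completion is unique. Each nonzero element of $\mathcal V$ violates only its own product column, so $h^r$ columns are indispensable.

The construction has $O(rh)$ rows and bounded integer observations. Choose $h=\Theta(n/r)$ so that it has at most $n/2$ rows.

To obtain incoherence, add $\lfloor n/(4r)\rfloor$ constant output rows equal to each $e_k$. Fill the remaining rows, at least $n/4$ of them, with $\mathbf 1^T$. Then $A=A(0)$ satisfies

$$A^TA\succeq\lfloor n/(4r)\rfloor I+\tfrac n4\mathbf 1\mathbf 1^T.$$

The variables in Lemma 5.1 take values in a fixed finite set of nonzero numbers. Each row of $A$ is therefore a bounded multiple of $\mathbf 1^T$ or has at most two nonzero entries, both bounded. Hence $a_i^T(A^TA)^{-1}a_i=O(r/n)$.

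Write $M=AZ$, and let $N_0$ be the current number of columns. Type F uses only $y=e_k$ and $y=e_1-e_k$, and product columns have $z=e_1$. By the table in Lemma 5.1, every column of $Z$ thus has norm $O(1)$.

Append $N_0$ copies of each of the $r$ identity columns. Now $N=(r+1)N_0$ and $ZZ^T\succeq N_0I$, so $z_j^T(ZZ^T)^{-1}z_j=O(r/N)$. Thus $\mu_0(M)=O(1)$. These additions preserve uniqueness and the indispensable product columns. ∎

For Theorem 3.4, recall that an *oracle communication protocol* has two players. The first holds the input and runs in deterministic polynomial time. The second is computationally unbounded and does not see the input. The cost is the number of bits sent by the first player.

**Theorem 5.2 (Dell and van Melkebeek [16]).** *Fix $r\ge2$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no protocol of cost $O(\nu^{r-\varepsilon})$ decides whether an $r$-uniform hypergraph on $\nu$ vertices has a vertex cover of size at most a given $k$.*

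**Proof of Theorem 3.4.** Given a hypergraph and $k\le\nu$, take an input $x_w$ for each vertex. Mark $x_w(1-x_w)$ and $\sum_wx_w-(\nu-k)$. Let $\mathcal V$ contain all solutions, and take $B=\nu+2$.

Apply Lemma 5.1 with output rows $e_{l+1}-x_we_l$ for all $w$ and $l\in[r]$. For each hyperedge, add a product column on its vertices.

This matrix has $n=O(\nu)$ rows and integer observations of size $O(\nu^2)$, and it is built in polynomial time. For $v\in\mathcal V$, the matrix $A(v)$ fits all columns exactly when the $k$ zeros of $v$ form a vertex cover.

The first player runs the selection rule and sends $\nu$, $k$ and the selected columns. This costs $O(\nu^{r-\varepsilon}\log\nu)$ bits.

The second player evaluates Stage I. The matrices $A(v)$ depend only on $\nu$ and $k$, so this player can return a $v\in\mathcal V$ for which $A(v)$ and $\hat C$ have the same column space, if there is one. The first player accepts exactly when it receives a $v$ whose zeros form a cover.

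If a cover of size at most $k$ exists, one of size $k$ exists, and the method returns an $r$-completion. Then $\hat C$ fits all columns. By Lemma 5.1 the required $v$ exists, and its zeros form a cover. Otherwise, the first player rejects. Theorem 5.2, applied with $\varepsilon/2$, finishes the proof. ∎

### 5.5 Proof of Proposition 4.1

Let $v=\mathbf 1/\sqrt N$. Let $Y$ have its first $k$ columns equal to $(u_1,u_2/a,0)^T/\sqrt N$, and its other columns equal to $(u_1,0,u_3/b)^T/\sqrt N$. Then $Y$ is supported on $\Omega$, and

$$Yv=u,\qquad Y^Tu=v,\qquad \|Y\|_F^2=2-\eta^2.$$

Its largest singular value is therefore $1$ and is simple. Every completion $X$ satisfies

$$\|X\|_*\ge\langle Y,X\rangle=\langle Y,M\rangle=\|M\|_*.$$

Equality forces $X$ to be a multiple of $uv^T$, and hence $X=M$.

Now select $d$ columns, with $0<d<N$, of which $k'$ are of the first kind. Suppose the true submatrix is a minimizer. The subgradient condition gives a matrix $Y'$ supported on its observed entries, with

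$$\|Y'\|_2\le1,\qquad Y'v'=u,\qquad Y'^Tu=v',\qquad\text{where } v'=\mathbf 1/\sqrt d.$$

Let $w$ equal $v'$ on the columns of the first kind and zero elsewhere. Then $u^TY'w=k'/d$. By the support of $Y'$, we also have $Y'w=(t,u_2,0)^T$ with $|t|\le1$. Thus $|k'/d-u_2^2|\le\eta$, and

$$\left|\frac{k'}d-\frac kN\right|\le2\eta<\frac1{N^2}.$$

Since $\gcd(k,N)=1$ and $d<N$, the left side is at least $1/(dN)>1/N^2$. This is a contradiction. ∎

## 6 Conclusion

For arbitrary observation patterns and $r\le n/2$, lossless column selection requires exactly $r\binom nr$ columns in the worst case. For fixed $r\ge2$, the same leading term holds for uniquely completable matrices with nearly optimal incoherence and conditioning. The small submatrices used by CSMC thus depend on the sampling model, and these assumptions on the matrix cannot replace it.

Two questions remain open. One is the leading constant for unique completion when $r$ is of order $n^{1/4}$ or larger. The other is which deterministic conditions on the pattern allow lossless selections of nearly linear size for all matrices.
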